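\documentclass[reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title[Limits of the spectral criterion]
{Jordan blocks, logarithmic measure, and the limits of the spectral
criterion for dynamic linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Time scale; exponential stability; Jordan block; Lyapunov
exponent; Hausdorff measure; capacity; BIBO stability}

\begin{abstract}
We determine how large the set of eigenvalues can be at which the
spectral criterion for (nonuniform) exponential stability fails. On any
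time scale that is unbounded above, all Jordan blocks grow at the same
exponential rate as the scalar equation, except for a set of eigenvalues
of logarithmic Hausdorff measure zero. This is optimal: if $h$ is a gauge
with $h(r)/r$ nonincreasing and $h(r)\log(1/r)$ unbounded near $0$, then
on some time scale with graininess in $[1/3,1]$ the criterion fails on a
set of regressive eigenvalues of infinite $h$-measure. The first
dimension in which it fails can be any integer greater than one. For
bounded graininess we also characterize the possible scalar growth rates
and stability regions, up to the countably many nonregressive points.
There the exceptional sets form a strictly larger class, governed by
capacity. We close with an application to BIBO stability.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to find out how much the eigenvalues of $A$ say
about the stability of $x^\Delta=Ax$ on a nonuniform time domain. Davis,
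Gravagne, Jackson, and Marks state that, when the graininess is bounded,
a regressive system is exponentially stable exactly when $\spec(A)$ lies
in the scalar stability region $\mathcal S(\T)$
\cite[Theorem 5.4]{DGJM}. They give a matching test for BIBO stability in
terms of poles \cite[Theorem 5.15]{DGJM}. Their argument treats repeated
eigenvalues by bounding terms such as
$\int_0^t(1+\mu\lambda)^{-1}\Delta\tau$ by polynomials in $t$. Such a
bound can fail when $1+\mu(t)\lambda$ comes close to zero, and then so
can the two criteria. We ask for how many $\lambda$ this can happen.

The answer is given by the logarithmic Hausdorff measure. The eigenvalues
at which Jordan structure affects the growth rate always form a null set
for this measure (Theorem~\ref{thm:upper}), and no better bound in terms
of a gauge is possible (Theorem~\ref{thm:sharp} and
Corollary~\ref{cor:gauge}). For bounded graininess we then describe all
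scalar growth rates and all regions $\mathcal S(\T)$, up to the
nonregressive points (Theorems~\ref{thm:nec}, \ref{thm:real},
and~\ref{thm:region}).

We use the notation of \cite{BP}, with these conventions:
\begin{itemize}
\item $\T$ is unbounded above and $\min\T=0$. Bounded graininess is
assumed only where we say so.
\item $Z(\T)=\{-1/\mu(t):\mu(t)>0\}$. This set is countable, and a matrix
is regressive when it has no eigenvalue in it.
\item $A$ is \emph{exponentially stable} if
$\|e_A(t,0)\|\le Ce^{-\alpha t}$ on $\T$ for some $C,\alpha>0$.
\item $p^{[i]}=p^{(i)}/i!$ for a holomorphic function $p$.
\end{itemize}
For regressive $A$, this is the stability notion of \cite{PSW}, in which
the constant may depend on the initial time. It is the notion that
$\mathcal S(\T)$ describes. The statement in \cite{DGJM} asks for a
uniform constant, but our counterexamples have unbounded solutions and so
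apply to either reading.

The closest earlier work is as follows. P\"otzsche, Siegmund, and Wirth
\cite{PSW} introduced $\mathcal S(\T)$ and proved the spectral criterion
under extra hypotheses, such as uniform regressivity. Doan, Kalauch, and
Siegmund \cite{DKS} showed that uniform exponential stability is
determined by the spectrum, while exponential stability in general is
not. Thus the mere existence of a failure is known. Kryzhevich and
Nazarov \cite{KN} give a related example, with negative Lyapunov
exponents and positive central exponent. The region has been studied by
ergodic methods and computed for particular time scales \cite{An,JD}. We
know of no earlier determination of the size of the set of failures, or
of the class of possible regions. Our tools come from classical potential
theory \cite{Ca,Ra}. Its standard convergence theorem, due to Brelot and
Cartan, shows only that the failures have capacity zero. The sharp bound
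needs a different argument, based on the energy of nested condensers.

We begin with the upper bound, which also holds for time varying systems.
We then treat sharpness, realizability of growth rates, and the
consequences for stability.

\section{Sensitivity}

The \emph{sensitivities} of a system that depends on a parameter are the
derivatives of its transition matrix with respect to that parameter. We
show that they rarely grow faster than the transition matrix itself.
First we say how rarity is measured.

\begin{definition}
A \emph{gauge} is a continuous nondecreasing function $h$ on $[0,\infty)$
with $h(0)=0$ such that $h(r)/r$ is positive and nonincreasing for $r>0$.
The associated Hausdorff measure of $X\subset\C$ is
\[
\mathcal H^h(X)=\lim_{\varepsilon\to0}\ \inf\Big\{\sum_n
h(\operatorname{diam}U_n):X\subset\bigcup_nU_n,\
\operatorname{diam}U_n\le\varepsilon\Big\}.
\]
When $h(r)=1/\log(1/r)$ for small $r$, it is called \emph{logarithmic
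measure}.
\end{definition}

\subsection{Time Varying Case}
The following result on entire functions contains the main estimate.

\begin{theorem}[Growth of Derivatives]\label{thm:deriv}
Let $p_t$, $t\in\T$, be entire functions. Suppose that for each bounded
set there is a $b$ such that $|p_t|\le e^{bt}$ on that set for all large
$t$. Then, for every $\lambda$ outside a set of logarithmic measure zero,
\begin{equation}\label{eq:deriv}
\limsup_{t\to\infty}\frac1t\log|p_t^{[i]}(\lambda)|\le
\limsup_{t\to\infty}\frac1t\log|p_t(\lambda)|,\qquad i=1,2,\dots
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq:deriv} fails at $\lambda$, there are rationals $c$ and
$\alpha>0$ and positive integers $i,R,t_0$ such that $\lambda$ lies in
the compact set
\[
F=\{\zeta:|\zeta|\le R,\ |p_t(\zeta)|\le e^{ct}\text{ for all }t\ge t_0\}
\]
and $|p_t^{[i]}(\lambda)|\ge e^{(c+\alpha)t}$ for arbitrarily large $t$.
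There are countably many choices of these parameters. We may therefore
fix them and show that the set $B$ of such $\lambda$ is null. Replacing
$p_t$ by $e^{-ct}p_t$, we assume $c=0$. Let $D=\{|\zeta|<R+2\}$, and
choose $b>0$ with $|p_t|\le e^{bt}$ on $\overline D$ for large $t$. Fix
an integer $L\ge1$ with $2^L\ge4ib/\alpha$, and put $\delta=\alpha/(9b)$.

\emph{Step 1: a summable sequence of energies.}
For $n\ge1$ let
\[
\rho_n=e^{-2^n},\qquad F_n=\{\zeta:\dist(\zeta,F)\le\rho_n\}.
\]
Let $v_n\in H^1_0(D)$ be the equilibrium potential of the condenser
$(F_n,D)$. Since $F_n$ is a union of closed discs, $D\setminus F_n$ is
regular for the Dirichlet problem. Hence $v_n$ is continuous on
$\overline D$, takes values in $[0,1]$, equals $1$ on $F_n$ and $0$ on
$\partial D$, and is harmonic in $D\setminus F_n$.

The difference $v_n-v_{n+L}$ is continuous and vanishes on
$F_{n+L}\cup\partial D$, so it belongs to $H^1_0(D\setminus F_{n+L})$.
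Harmonicity of $v_{n+L}$ gives
$\int_D\nabla v_{n+L}\cdot\nabla(v_n-v_{n+L})=0$. Thus
\[
\mathcal E_n:=\int_D|\nabla(v_n-v_{n+L})|^2
=\int_D|\nabla v_n|^2-\int_D|\nabla v_{n+L}|^2,
\]
and by telescoping,
\begin{equation}\label{eq:sum}
\sum_n\mathcal E_n<\infty.
\end{equation}

\emph{Step 2: a large derivative requires energy.}
Suppose $\lambda\in F$ and $|p_t^{[i]}(\lambda)|\ge e^{\alpha t}$ with $t$
large. Define $n$ by
\[
2^n\le\frac{\alpha t}{2i}<2^{n+1},
\]
so that $bt\le2^{n+L}$. Cauchy's estimate gives $|p_t'|\le e^{bt}$ within
distance $1$ of $F$. Hence $|p_t|\le1+\rho_{n+L}e^{bt}\le2$ on $F_{n+L}$.
The function $w=1-v_{n+L}$ is nonnegative and subharmonic in $D$, and the
maximum principle in $D\setminus F_{n+L}$ yields
\begin{equation}\label{eq:two}
\log|p_t|\le\log2+bt\,w\quad\text{on }D.
\end{equation}
By Cauchy's estimate again, some $\zeta$ with $|\zeta-\lambda|=\rho_n/2$
satisfies
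\[
\log|p_t(\zeta)|\ge\alpha t-i2^n-i\log2\ge\alpha t/2-i\log2.
\]
For large $t$, \eqref{eq:two} then gives $w(\zeta)\ge\alpha/(3b)$. The
Poisson kernel at half the radius is at most $3$, so the mean of $w$ over
the circle $|z-\lambda|=\rho_n$ is at least $\delta$. On the other hand,
$w=0$ for $|z-\lambda|\le\rho_{n+L}$. Integrating along rays and using
the Cauchy--Schwarz inequality,
\begin{align*}
2\pi\delta&\le\int_0^{2\pi}\!\!\int_{\rho_{n+L}}^{\rho_n}
|\nabla w(\lambda+re^{\mathrm i\theta})|\,dr\,d\theta\\
&\le\big(2\pi\,2^{n+L}\big)^{1/2}
\Big(\int_{|z-\lambda|<\rho_n}|\nabla w|^2\Big)^{1/2}.
\end{align*}
On this disc $v_n=1$, so $w=v_n-v_{n+L}$. We conclude that
\begin{equation}\label{eq:local}
\int_{|z-\lambda|<\rho_n}|\nabla(v_n-v_{n+L})|^2\ge\kappa2^{-n},
\qquad\kappa=2\pi\delta^22^{-L}.
\end{equation}

\emph{Step 3: the covering.}
Let $B_n$ be the set of $\lambda\in F$ satisfying \eqref{eq:local}. By
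Step 2, each point of $B$ lies in infinitely many $B_n$. A disjoint
family of open discs of radius $\rho_n$ centered in $B_n$ has at most
$2^n\mathcal E_n/\kappa$ members. Take a maximal such family and double
the radii. The resulting discs cover $B_n$ and have diameter $4\rho_n$,
and $1/\log(1/(4\rho_n))\le2^{1-n}$ for $n\ge2$. For each large $n_0$,
the discs with $n\ge n_0$ therefore cover $B$, and their logarithmic
gauge sum is at most $(2/\kappa)\sum_{n\ge n_0}\mathcal E_n$. This tends
to zero by \eqref{eq:sum}.
\end{proof}

\begin{corollary}
Let $A_0(t)$ and $A_1(t)$ be bounded rd-continuous square matrices, and
let $\Phi_\lambda(t,0)$ be the transition matrix of
$x^\Delta=(A_0(t)+\lambda A_1(t))x$. For every $\lambda$ outside a set of
logarithmic measure zero and every $i\ge1$,
\[
\limsup_{t\to\infty}\frac1t\log\|\partial_\lambda^i\Phi_\lambda(t,0)\|
\le\limsup_{t\to\infty}\frac1t\log\|\Phi_\lambda(t,0)\|.
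\]
\end{corollary}

\begin{proof}
The Peano--Baker series shows that $\Phi_\lambda(t,0)$ is entire in
$\lambda$, with norm at most
$\exp\big(t\sup\|A_0\|+t|\lambda|\sup\|A_1\|\big)$. Apply
Theorem~\ref{thm:deriv} to each entry.
\end{proof}

\subsection{Time Invariant Case}
Let $m_t$ be the Lebesgue measure of $\T\cap[0,t]$. The scalar
exponential is the entire function
\begin{equation}\label{eq:prod}
P_t(\lambda):=e_\lambda(t,0)
=e^{\lambda m_t}\prod_{\tau\in\T\cap[0,t)}(1+\mu(\tau)\lambda).
\end{equation}
It is jointly continuous in $(t,\lambda)$, and
$|P_t(\lambda)|\le e^{|\lambda|t}$. If $J=\lambda I+N$ is a Jordan block
of size $k$, then differentiating $P_t=1+\lambda\int_0^tP_s\,\Delta s$
with respect to $\lambda$ shows that
$e_J(t,0)=\sum_{i<k}P_t^{[i]}(\lambda)N^i$. So Jordan blocks are governed
by the sensitivities of the scalar equation.

\begin{definition}
The \emph{growth rate of order $k$} is
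\[
\chi_k(\lambda)=\limsup_{t\to\infty}\frac1t
\log\max_{0\le i<k}|P_t^{[i]}(\lambda)|\in[-\infty,\infty).
\]
The \emph{stability region} and the \emph{defect set} of $\T$ are
\[
\mathcal S(\T)=\{\lambda:\chi_1(\lambda)<0\},\qquad
\mathcal D(\T)=\{\lambda:\chi_k(\lambda)>\chi_1(\lambda)
\text{ for some }k\}.
\]
\end{definition}

By \eqref{eq:prod}, $\mathcal S(\T)$ is the region used in
\cite{DGJM,PSW}. If $k(\lambda)$ is the size of the largest Jordan block
of $A$ at $\lambda$, then
\begin{equation}\label{eq:jordan}
\limsup_{t\to\infty}\frac1t\log\|e_A(t,0)\|
=\max_{\lambda\in\spec(A)}\chi_{k(\lambda)}(\lambda).
\end{equation}
An eigenvalue is \emph{defective} when $k(\lambda)>1$.

\begin{theorem}[Spectral Criterion Outside a Null Set]\label{thm:upper}
On every time scale $\T$ that is unbounded above, $\mathcal D(\T)$ has
logarithmic measure zero. If $A$ has no defective eigenvalue in
$\mathcal D(\T)$, then $A$ is exponentially stable if and only if
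$\spec(A)\subset\mathcal S(\T)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:deriv} to $P_t$, and use \eqref{eq:jordan}.
\end{proof}

\section{Sharpness}

We now build time scales with defect sets as large as
Theorem~\ref{thm:upper} permits. A sequence of \emph{steps} $s_n>0$ with
divergent sum defines the \emph{discrete} time scale
$\{0,s_1,s_1+s_2,\dots\}$. Each step $s$ gives $P_t$ a zero at $-1/s$.
The idea is to keep a zero of multiplicity exactly $k$ extremely close to
each point of a Cantor set, while using too few zeros to make the $k$th
derivative small.

\begin{theorem}[Failure on a Large Set]\label{thm:sharp}
Let $h$ be a gauge with
\[
\limsup_{r\to0}h(r)\log(1/r)=\infty,
\]
let $k\ge1$, and let $I_0\subset[-3,-2)$ be a nondegenerate compact
interval. There are a discrete time scale $\T$, each of whose steps is
either $1$ or $-1/z$ with $z\in I_0$, and a Cantor set
$K\subset I_0\setminus Z(\T)$, such that:
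\begin{itemize}
\item[(a)] $\mathcal H^h(K)=\infty$;
\item[(b)] $\chi_k(\lambda)=-\infty$ and
$\chi_{k+1}(\lambda)\ge\log|1+\lambda|>0$ for every $\lambda\in K$;
\item[(c)] a regressive matrix is exponentially stable if and only if
each of its Jordan blocks either has its eigenvalue in the disc
$|1+\lambda|<1$, or has its eigenvalue in $K$ and size at most $k$.
\end{itemize}
In particular, the spectral criterion holds on $\T$ for all regressive
systems of dimension at most $k$, and fails in dimension $k+1$.
\end{theorem}

\begin{proof}
\emph{The construction.}
At level $j$ we will have $N_j$ intervals of length $r_j$, and the time
scale will be defined up to a time $T_j$. Level $0$ consists of $I_0$,
with $N_0=1$, $r_0=|I_0|<1$, and $T_0=0$. Given level $j-1$ and a small
number $r_j=e^{-d_j}$, put
\[
M_j=\Big\lceil\frac{j}{N_{j-1}h(r_j)}\Big\rceil,\quad
N_j=M_jN_{j-1},\quad c_j=\frac{r_{j-1}}{M_j},\quad
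L_j=\big\lceil\sqrt{N_jd_j}\,\big\rceil.
\]
With $j$ fixed, let $r_j\to0$ through values for which
$h(r_j)d_j\to\infty$. Then $M_j\to\infty$ and $N_j/d_j\to0$, so
$N_j/L_j\to0$, $L_j/d_j\to0$, and $c_j/r_j\to\infty$. We can thus fix
$r_j$ so that
\begin{equation}\label{eq:choice}
M_j\ge2,\quad c_j\ge4r_j,\quad L_j\le\frac{d_j}{j},\quad
(3T_{j-1}+kN_j)\log\frac{36}{r_{j-1}}\le\frac{L_j}{j}.
\end{equation}

Divide each interval of level $j-1$ into $M_j$ cells of length $c_j$. Its
\emph{children} are the closed intervals of length $r_j$ concentric with
these cells, and the children make up level $j$. Let $K$ be the set of
points that lie in an interval of every level. For $I$ of level $j$, let
$z_I$ be the center of $I$ plus $r_j$. This point lies in the cell of
$I$, and
\begin{equation}\label{eq:zI}
\dist(z_I,K)\ge r_j/2,\qquad
|\lambda-z_I|\le3r_j/2\quad(\lambda\in I).
\end{equation}

For $1\le l\le M_j$, the $l$th \emph{round} of level $j$ consists of the
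$N_{j-1}$ steps $-1/z_I$, where $I$ runs over the $l$th children of the
intervals of level $j-1$. Starting at $T_{j-1}$, perform each of the
$M_j$ rounds $k$ times, and then take $L_j$ steps of length $1$. Call the
time reached $T_j$. All steps lie in $[1/3,1]$, and
$K\cap Z(\T)=\emptyset$ by \eqref{eq:zI}. From \eqref{eq:choice},
\begin{equation}\label{eq:times}
L_j\le T_j\le(1+1/j)L_j,\qquad T_j+N_j\le3L_j\le3d_j/j.
\end{equation}

\emph{Proof of (a).}
Give $K$ the probability measure that assigns mass $1/N_j$ to each
interval of level $j$. Let $j\ge2$. A set of diameter
$r\in[r_j,r_{j-1})$ meets at most one interval of level $j-1$, and at
most $r/c_j+2$ of its cells. Since $N_lh(r_l)\ge l$ for all $l$, its mass
is at most
\[
\frac{r}{r_{j-1}N_{j-1}}+\frac2{N_j}
\le\frac1{j-1}\Big(\frac{r\,h(r_{j-1})}{r_{j-1}}+2h(r_j)\Big)
\le\frac{3h(r)}{j-1}.
\]
Summing over any sufficiently fine cover gives
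$\mathcal H^h(K)\ge(j-1)/3$ for every $j$.

\emph{Proof of (b).}
Fix $\lambda\in K$, and let $I$ be the interval of level $j$ containing
it. Consider a time $t$ between the end of the rounds of level $j$ and
the end of the rounds of level $j+1$. Let $p\ge0$ be the number of rounds
of level $j+1$ completed by then, counting repetitions. By
\eqref{eq:times},
\[
t\le T_j+(p+1)N_j\le3(p+1)d_j/j.
\]
On the disc $|\zeta-\lambda|\le r_j/2$, each unit step contributes to
$P_t(\zeta)$ a factor of modulus at most $3$, and each other step a
factor of modulus at most $1$. The $k$ factors $1-\zeta/z_I$ have modulus
at most $r_j$. So does one factor in each completed round, since each
round has a zero in $I$. Hence $|P_t(\zeta)|\le3^tr_j^{k+p}$, and for
$i<k$ Cauchy's estimate gives
\[
|P_t^{[i]}(\lambda)|\le2^k3^tr_j^{p+1}\le2^k3^te^{-jt/3}.
\]
These ranges of $t$ cover all large times, so $\chi_k(\lambda)=-\infty$.

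For the lower bound, write
\[
P_{T_j}(\zeta)=(1-\zeta/z_I)^kQ(\zeta).
\]
The zero attached to a sibling $l$ cells away from $I$ is at distance at
least $lc_j-3r_j/2\ge lc_j/2$ from $\lambda$. Suppose $I$ has $a$
siblings on its left and $b$ on its right. Then
\[
a!\,b!\ge\frac{(M_j-1)!}{2^{M_j-1}}\ge\Big(\frac{M_j}{2e}\Big)^{M_j-1},
\]
and so the product of $|1-\lambda/z_{I'}|$ over the siblings $I'$ is at
least
\[
a!\,b!\,(c_j/6)^{M_j-1}\ge(r_{j-1}/36)^{M_j-1}.
\]
Every other zero of $Q$ in $I_0$ comes from an earlier level or lies in a
different interval of level $j-1$. It is at distance at least $r_{j-1}/2$
from $\lambda$, so its factor has modulus at least $r_{j-1}/6$. At most
$3T_{j-1}+kN_j$ steps differ from $1$, and $|1+\lambda|>1$. Therefore
\begin{equation}\label{eq:Q}
|Q(\lambda)|\ge|1+\lambda|^{L_j}(r_{j-1}/36)^{3T_{j-1}+kN_j}
\ge|1+\lambda|^{L_j}e^{-L_j/j}.
\end{equation}

The polynomial $Q$ has degree at most $3T_j$, and its zeros are at
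distance at least $c_j/2$ from $\lambda$. With $\varrho=c_j/(12T_j)$,
Bernoulli's inequality gives $|Q(\zeta)|\ge|Q(\lambda)|/2$ for
$|\zeta-\lambda|\le\varrho$. Now compare the $k$th Taylor coefficients at
$\lambda$ in the identity $(1-\zeta/z_I)^k=P_{T_j}\cdot(1/Q)$, using
Cauchy's estimate for $1/Q$. This gives
\begin{equation}\label{eq:taylor}
3^{-k}\le\frac{2(k+1)}{\varrho^k|Q(\lambda)|}
\max_{i\le k}|P_{T_j}^{[i]}(\lambda)|.
\end{equation}
By \eqref{eq:choice} and \eqref{eq:times}, we have $L_j/T_j\to1$ and
$\log(1/\varrho)=\log(12T_jM_j/r_{j-1})=o(T_j)$. Thus \eqref{eq:Q} and
\eqref{eq:taylor} imply $\chi_{k+1}(\lambda)\ge\log|1+\lambda|$.

\emph{Proof of (c).}
For $0<s\le1$ we have $|1+s\zeta|\le1-s(1-|1+\zeta|)$, and hence
$|P_t(\zeta)|\le e^{-(1-|1+\zeta|)t}$. By Cauchy's estimate, all growth
rates are negative in the disc $|1+\lambda|<1$.

Now let $|1+\lambda|\ge1$ and $\lambda\notin K\cup Z(\T)$. The points
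$z_I$ accumulate only on $K$, so there is an $\eta\in(0,1)$ with
$|1-\lambda/z_I|\ge\eta$ for all $I$. Then
$|P_{T_j}(\lambda)|\ge\eta^{3T_{j-1}+kN_j}=e^{-o(T_j)}$, which gives
$\chi_1(\lambda)\ge0$. Together with (b) and \eqref{eq:jordan}, this
proves (c).
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:sharp} leave no gap between them.

\begin{corollary}[The Exact Gauge]\label{cor:gauge}
Let $h$ be a gauge. If $h(r)=O(1/\log(1/r))$ as $r\to0$, then
$\mathcal H^h(\mathcal D(\T))=0$ for every $\T$. Otherwise there is a time
scale with $1/3\le\mu\le1$ on which, for a set of regressive $\lambda$ of
infinite $\mathcal H^h$-measure, $x^\Delta=\lambda x$ is exponentially
stable while
\[
x^\Delta=\begin{bmatrix}\lambda&1\\0&\lambda\end{bmatrix}x
\]
has unbounded solutions.
\end{corollary}

\section{Realizability}

We next ask which functions can be realized as the scalar growth rate of
a time scale. Throughout this section we fix $H>0$, consider time scales
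with $\mu\le H$, and write $\Lambda=(-\infty,-1/H]$. A set is
\emph{polar} if it has logarithmic capacity zero. A polar set contains no
interval.

Let $\mathcal P$ be the compact space of probability measures on $[0,H]$
with the weak topology, metrized by the Kantorovich distance $d$. Put
\[
g(\lambda,s)=\frac{\log|1+s\lambda|}{s},\quad
g(\lambda,0)=\operatorname{Re}\lambda,\quad
\gamma(\lambda,\nu)=\int g(\lambda,s)\,d\nu(s).
\]
The function $g$ is continuous with values in $[-\infty,\infty)$,
subharmonic in $\lambda$, and at most $|\lambda|$. Hence $\gamma$ is
jointly upper semicontinuous, as one sees by truncating $g$ from below,
and it is subharmonic in $\lambda$.

\begin{definition}
An \emph{envelope} is a function
$\Gamma(\lambda)=\max_{\nu\in\mathcal M}\gamma(\lambda,\nu)$, where
$\mathcal M\subset\mathcal P$ is nonempty and compact. A function
$\psi:\C\to[-\infty,\infty)$ is \emph{admissible}, with envelope
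$\Gamma$, if
\begin{itemize}
\item[(i)] $\psi=\limsup_mf_m$ for some continuous functions
$f_m:\C\to\R$, and
\item[(ii)] $\psi\le\Gamma$, and $\{\psi<\Gamma\}$ is a polar subset of
$\Lambda$.
\end{itemize}
\end{definition}

Compactness and upper semicontinuity give
\begin{equation}\label{eq:usc}
\lambda_n\to\lambda,\ \ d(\nu_n,\mathcal M)\to0
\quad\Longrightarrow\quad
\limsup_n\gamma(\lambda_n,\nu_n)\le\Gamma(\lambda).
\end{equation}
Thus an envelope is upper semicontinuous, and so, being a supremum of
subharmonic functions, it is subharmonic. Condition (i) makes each set
$\{\psi<c\}$ an $F_\sigma$ set. Hence
$\{\psi<\Gamma\}=\bigcup_{c\in\mathbb Q}\{\psi<c\le\Gamma\}$ is an
$F_\sigma$ set too.

\subsection{Necessity}
By \eqref{eq:prod}, $t^{-1}\log|P_t(\lambda)|=\gamma(\lambda,\nu_t)$,
where
\[
\nu_t=\frac1t\Big(m_t\delta_0+\sum_{\tau\in\T\cap[0,t)}
\mu(\tau)\delta_{\mu(\tau)}\Big)\in\mathcal P.
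\]
We use the Brelot--Cartan theorem in the following form
\cite[Section 3.4]{Ra}. If $u$ is the upper limit of a sequence of
subharmonic functions that is locally uniformly bounded above, then its
upper semicontinuous regularization $u^*$ is subharmonic and equals $u$
outside a polar set.

\begin{theorem}\label{thm:nec}
Suppose $\mu\le H$. Let $\mathcal M$ be the set of limit points of
$\nu_t$ as $t\to\infty$, and let $\Gamma$ be its envelope. Then $\chi_1$
is admissible with envelope $\Gamma$. Moreover,
$\chi_1\le\chi_2\le\dots\le\Gamma$, with equality throughout at every
point outside $\overline{Z(\T)}$.
\end{theorem}

\begin{proof}
Cauchy's estimate gives $|P_t^{[i]}(\lambda)|\le t^i|P_t(\lambda_t)|$ for
some $\lambda_t$ with $|\lambda_t-\lambda|=1/t$. So $\chi_k\le\Gamma$ by
\eqref{eq:usc}.

Choose $t_n\to\infty$ so that every element of $\mathcal M$ is a limit
point of $\nu_{t_n}$, and let $u=\limsup_n\gamma(\cdot,\nu_{t_n})$. Then
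$u\le\chi_1\le\Gamma$. If $\lambda\notin\overline{Z(\T)}$, then
$g(\lambda,\cdot)$ is finite and continuous on $\overline{\mu(\T)}$, which
carries all the $\nu_t$. Hence $u(\lambda)=\Gamma(\lambda)$. Since
$\overline{Z(\T)}\subset\Lambda$ and $u\le u^*\le\Gamma$, the subharmonic
functions $u^*$ and $\Gamma$ agree almost everywhere in the plane, and
therefore everywhere. Thus $\{\chi_1<\Gamma\}\subset\{u<u^*\}$ is polar.

For (i), let $f_m$ be the maximum of $-m$ and the functions
$t^{-1}\log|P_t|$ with $t\in\T\cap[m,m+1]$. It is continuous by
compactness.
\end{proof}

\subsection{Sufficiency}
A \emph{word} $w$ is a nonempty finite list of steps $s_i\in(0,H]$. Its
zeros are the points $-1/s_i$. Its duration, distribution, and rate are
\[
|w|=\sum s_i,\qquad\nu_w=\frac1{|w|}\sum s_i\delta_{s_i},\qquad
\phi_w(\lambda)=\gamma(\lambda,\nu_w).
\]
The rate is continuous with values in $[-\infty,\infty)$. The next lemma
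lowers a rate on a polar set while keeping control of it at one point.

\begin{lemma}\label{lem:word}
Let $E\subset\Lambda$ be polar, $F\subset E$ compact, and $f:F\to\R$
continuous. Let $\nu\in\mathcal P$, $\lambda_0\in\C$, and
$\varepsilon>0$. Suppose the real number $c$ satisfies
$c<\gamma(\lambda_0,\nu)$, and also $c<f(\lambda_0)$ if $\lambda_0\in F$.
Then there is a word $w$ with no zero in $E$ such that
\begin{equation}\label{eq:word}
d(\nu_w,\nu)<\varepsilon,\qquad\phi_w(\lambda_0)>c,\qquad
\phi_w<f\ \text{ on }F.
\end{equation}
\end{lemma}

\begin{proof}
It is enough to meet the three conditions with a finitely supported
measure $\sum a_i\delta_{s_i}$ in place of $\nu_w$. Indeed, the
conditions survive small changes of the atoms and of their positive
weights. We can then move the $s_i$ so that $s_i>0$ and $-1/s_i\notin E$,
and form a word from $\lfloor La_i/s_i\rfloor$ copies of each $s_i$, with
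$L$ large.

The function $g(\lambda_0,\cdot)$ is $\nu$-integrable. By the strong law
of large numbers, some empirical measure $\nu_1$ of $\nu$ has
$d(\nu_1,\nu)<\varepsilon/3$ and $\gamma(\lambda_0,\nu_1)>c$.

If $\lambda_0\in F$ and $\gamma(\lambda_0,\nu_1)\ge f(\lambda_0)$, consider
$\nu_2=(1-\theta)\nu_1+\theta\delta_s$. Fix $\theta>0$ so small that
$\theta H<\varepsilon/3$ and that $\gamma(\lambda_0,\nu_2)>c$ when $s=0$.
As $s$ runs from $0$ to $-1/\lambda_0$, this value tends continuously to
$-\infty$. So some $s$ gives $c<\gamma(\lambda_0,\nu_2)<f(\lambda_0)$. In
all other cases put $\nu_2=\nu_1$.

For small $\eta>0$, the compact polar set
\[
F'=\{\lambda\in F:\gamma(\lambda,\nu_2)\ge f(\lambda)-\eta\}
\]
does not contain $\lambda_0$. If it is empty, $\nu_2$ will do. Otherwise
the Fekete polynomials $q_n$ of $F'$ are monic of degree $n$, have their
zeros in $F'$, and satisfy $\max_{F'}|q_n|^{1/n}\to0$
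\cite[Section 5.5]{Ra}. Let $w_n$ be the word with the same zeros as
$q_n$. Its steps lie in the compact set $-1/F'\subset(0,H]$, on which
$g(\lambda_0,\cdot)$ is bounded. Consequently
\[
\max_{F'}\phi_{w_n}\to-\infty,\qquad
\inf_n\phi_{w_n}(\lambda_0)>-\infty,\qquad
\phi_{w_n}(\lambda)\le|\lambda|.
\]
Put $\nu_3=(1-\theta')\nu_2+\theta'\nu_{w_n}$. For a small $\theta'>0$
independent of $n$, we have $d(\nu_3,\nu)<\varepsilon$,
$\gamma(\lambda_0,\nu_3)>c$, and $\gamma(\cdot,\nu_3)<f$ on
$F\setminus F'$. For large $n$ the last inequality holds on $F'$ as well.
\end{proof}

We can now prove the converse of Theorem~\ref{thm:nec}. The points of
$Z(\T)$ are set aside, since $\chi_1=-\infty$ there automatically.

\begin{theorem}[Realization of Growth Rates]\label{thm:real}
Let $\psi$ be admissible with envelope $\Gamma$, and let
$E=\{\psi<\Gamma\}$. There is a discrete time scale with $\mu\le H$ and
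$Z(\T)\cap E=\emptyset$ such that
\[
\chi_k(\lambda)=\psi(\lambda)\qquad
\text{for all }k\ge1\text{ and all }\lambda\notin Z(\T).
\]
\end{theorem}

\begin{proof}
Write $\psi=\limsup f_m$ as in (i), and write $E$ as an increasing union
of compact sets $E_m$. Distances to the empty set are infinite.

\emph{The words.}
We choose finite sets of words $W_m$, with no zeros in $E$, by induction.
Let $Z_m$ be the set of zeros of the words in $W_1\cup\dots\cup W_m$,
with $Z_0=\emptyset$. At stage $m$ choose $0<r_m\le1/m$ with
$2r_m\le\dist(E_m,Z_{m-1})$, and put
\[
\psi_m(\lambda)=
\begin{cases}
\min\{\Gamma(\lambda),f_m(\lambda)\},&\dist(\lambda,E_m)<r_m,\\
\Gamma(\lambda),&\text{otherwise}.
\end{cases}
\]
This function is upper semicontinuous, so the set
\[
X_m=\{(\lambda,c):|\lambda|\le m,\ -m\le c\le\psi_m(\lambda)\}
\]
is compact. It contains $(m,0)$. For each $(\lambda_0,c)\in X_m$, apply
Lemma~\ref{lem:word} with $F=E_m$, $f=f_m$, $\varepsilon=1/m$, the number
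$c-1/m$, and a $\nu\in\mathcal M$ at which $\Gamma(\lambda_0)$ is
attained. The condition $\phi_w(\lambda)>c-1/m$ is open in $(\lambda,c)$.
By compactness we obtain a finite nonempty set $W_m$ such that
\begin{gather}
d(\nu_w,\mathcal M)<1/m\ \text{ and }\ \phi_w<f_m\text{ on }E_m
\qquad(w\in W_m),\label{eq:up}\\
\max_{w\in W_m}\phi_w(\lambda)>c-1/m\qquad((\lambda,c)\in X_m).
\label{eq:down}
\end{gather}

Once all the $W_m$ are fixed, choose a decreasing sequence with
$0<\varrho_m\le r_{m+1}$ such that distinct points of $Z_{m+1}$ are more
than $2\varrho_m$ apart, and such that
\begin{equation}\label{eq:nbhd}
\phi_w(\zeta)<f_m(\lambda)\qquad
(w\in W_m,\ \lambda\in E_m,\ |\zeta-\lambda|\le\varrho_m).
\end{equation}
This is possible by \eqref{eq:up} and compactness.

\emph{The time scale.}
List the words of $W_1,W_2,\dots$ in order as $w_1,w_2,\dots$, and let
$m(n)$ be the stage of $w_n$. Put $T_0=0$. Starting at $T_{n-1}$, repeat
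$w_n$ a whole number of times, ending at a time $T_n$ so large that
\begin{gather}
T_n\ge n\big(1+T_{n-1}+|w_{n+1}|+\log(1/\varrho_{m(n+1)})\big),
\label{eq:long}\\
\log|P_{T_{n-1}}(\lambda)|\ge-T_n/n\quad
\text{whenever }\dist(\lambda,Z_{m(n)})\ge\varrho_{m(n)}.\label{eq:past}
\end{gather}
The second condition can be met because $P_{T_{n-1}}$ is a fixed nonzero
polynomial whose zeros lie in $Z_{m(n)}$.

\emph{The upper bound.}
Fix $\lambda$ and a real $c>\psi(\lambda)$. There is an $n_0$ such that
$\phi_{w_n}\le c$ on the disc $|\zeta-\lambda|\le\varrho_{m(n)}$ for all
$n\ge n_0$. This follows from \eqref{eq:nbhd} if $\lambda\in E$, and from
\eqref{eq:usc} and \eqref{eq:up} otherwise. These discs decrease with
$n$. So for $n>n_0$ and $T_{n-1}\le t\le T_n$, on the $n$th disc,
\[
\log|P_t(\zeta)|\le ct+(|c|+|\lambda|+1)(T_{n_0}+|w_n|).
\]
The last term accounts for the initial segment and one unfinished word.
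Passing to $P_t^{[i]}(\lambda)$ by Cauchy's estimate adds
$i\log(1/\varrho_{m(n)})$. By \eqref{eq:long} all terms except $ct$ are
$o(t)$. Thus $\chi_k(\lambda)\le c$ for all $k$.

\emph{The lower bound.}
Fix $\lambda\notin Z(\T)$ and a real $c<\psi(\lambda)$. Call $m$
\emph{clear} if $\dist(\lambda,Z_m)\ge\varrho_m$. We claim that
$\psi_m(\lambda)\ge c$ for infinitely many clear $m$. If all large $m$
are clear, this follows from $\psi_m\ge\min\{\Gamma,f_m\}$.

Suppose instead that infinitely many $m$ are not clear. If neither $m$
nor $m+1$ is clear, the two zeros responsible are less than $2\varrho_m$
apart, so they coincide. Hence if no large $m$ were clear, one fixed zero
would lie within $\varrho_m$ of $\lambda$ for all large $m$, contrary to
$\lambda\notin Z(\T)$. So there are infinitely many clear $m$ for which
$m-1$ is not clear. For these $m$,
\[
\dist(\lambda,E_m)\ge2r_m-\varrho_{m-1}\ge r_m,
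\]
and therefore $\psi_m(\lambda)=\Gamma(\lambda)>c$. This proves the claim.

For large $m$ as in the claim, $(\lambda,c)\in X_m$. By \eqref{eq:down}
and \eqref{eq:past}, some $n$ with $m(n)=m$ satisfies
\[
\log|P_{T_n}(\lambda)|\ge-T_n/n+(T_n-T_{n-1})(c-1/m).
\]
Since $T_{n-1}/T_n\to0$, we get $\chi_1(\lambda)\ge c$. As
$\chi_1\le\chi_k$, the two bounds prove the theorem.
\end{proof}

\section{Stability}

We finish by drawing consequences for the two notions of stability
considered in \cite{DGJM}.

\subsection{Exponential Stability}
The results of the last section tell us which sets are stability regions.

\begin{theorem}[Characterization of Stability Regions]\label{thm:region}
If $\mu\le H$, there are an envelope $\Gamma$ and a polar $F_\sigma$ set
$E\subset\Lambda\cap\{\Gamma\ge0\}$ such that
\[
\mathcal S(\T)=\{\Gamma<0\}\cup E,
\]
and $\{\Gamma<0\}$ is the interior of $\mathcal S(\T)$. Conversely, for
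any envelope $\Gamma$ and any polar $F_\sigma$ set
$E\subset\Lambda\cap\{\Gamma\ge0\}$, there is a discrete time scale with
$\mu\le H$ such that
\[
Z(\T)\cap E=\emptyset,\qquad
\mathcal S(\T)=\{\Gamma<0\}\cup E\cup Z(\T),
\]
and the spectral criterion holds for all regressive matrices.
\end{theorem}

\begin{proof}
Take $\Gamma$ from Theorem~\ref{thm:nec} and put
$E=\{\chi_1<0\le\Gamma\}$. The set $\{\Gamma<0\}$ is open and lies in
$\mathcal S(\T)$. If a disc lies in $\mathcal S(\T)$, then $\Gamma<0$ at
its nonreal points, and hence at its center by the submean inequality.

For the converse, let $\psi=-\infty$ on $E$ and $\psi=\Gamma$ elsewhere.
By Theorem~\ref{thm:real} and \eqref{eq:jordan}, we need only check
condition (i). Write $\Gamma$ as a decreasing limit of continuous real
functions $\Gamma_m$. This settles the case $E=\emptyset$. Otherwise let
$E$ be the increasing union of nonempty compact sets $F_i$. Take a
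continuous $b:[0,\infty)\to[0,1]$ equal to $1$ on $[1,2]$ and to $0$
outside $[1/2,4]$. Enumerate the functions $b(2^l\dist(\lambda,F_i))$,
for $i\ge1$ and $l\in\mathbb Z$, as $b_1,b_2,\dots$. At a point of $E$
only finitely many are nonzero, and at any other point infinitely many
equal $1$. Hence $\psi=\limsup_m\min\{\Gamma_m,\,m(2b_m-1)\}$.
\end{proof}

\begin{example}
Take $H=1$ and $\Gamma(\lambda)=\log|1+\lambda|$. With
$E=\mathbb Q\cap(-\infty,-2)$, we obtain a time scale on which every
rational $\lambda<-2$ is regressive and stable, while no regressive
irrational $\lambda<-2$ is exponentially stable.

Next let $E\subset[-4,-3]$ be a symmetric Cantor set whose $j$th level,
for large $j$, has $2^j$ intervals of length $\ell_j=\exp(-2^j/j)$. It is
polar because $\sum2^{-j}\log(1/\ell_j)=\infty$ \cite[Section IV]{Ca}. It
has infinite logarithmic measure because $2^j/\log(1/\ell_j)=j\to\infty$,
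by the mass argument used for Theorem~\ref{thm:sharp}(a). So $E$ occurs
in Theorem~\ref{thm:region}, but by Theorem~\ref{thm:upper} it is
contained in the defect set of no time scale. Since every set of
logarithmic measure zero is polar \cite[Section IV]{Ca}, the bound in
Theorem~\ref{thm:upper} is strictly stronger than the capacity bound.
\end{example}

\begin{example}
Suppose $0<a\le\mu\le b<2a$. For $s\in[a,b]$ and
$\lambda\in\overline{Z(\T)}\subset[-1/a,-1/b]$ we have
$|1+s\lambda|\le b/a-1<1$, so $\Gamma<0$ on $\overline{Z(\T)}$. By
Theorem~\ref{thm:nec}, the spectral criterion then holds for all
matrices. On the other hand, taking $I_0$ close to $-2$ in
Theorem~\ref{thm:sharp} brings $\sup\mu/\inf\mu$ as close to $2$ as we
like. The examples of that theorem therefore exist under any bound on
this ratio greater than $2$, and under no bound less than $2$.
\end{example}

\subsection{BIBO Stability}
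In \cite[Definition 5.11]{DGJM}, a time invariant system is called BIBO
stable if its zero-state output is bounded by a constant times the
supremum of all shifts $u(t,\sigma(s))$ of the input. The output is
$\int_0^tG(s)u(t,\sigma(s))\,\Delta s$, so an absolutely integrable
impulse response $G$ is sufficient \cite[Theorem 5.12]{DGJM}. Our last
result shows that this property can depend on the order of a pole, and
not only on its location.

\begin{theorem}[Failure of the Pole Criterion]
Let $k$, $\T$, and $K$ be as in Theorem~\ref{thm:sharp}, and let
$\lambda\in K\subset\mathcal S(\T)$. The system with transfer function
$(z-\lambda)^{-l}$ is BIBO stable in the sense of
\cite[Definition 5.11]{DGJM} for $1\le l\le k$. For $l=k+1$ it is not,
and its response to the input $u\equiv1$ is unbounded.
\end{theorem}

\begin{proof}
Realize the system by a Jordan block of size $l$. Its impulse response is
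$P_t^{[l-1]}(\lambda)$, which decays exponentially when $l\le k$. This
proves the first assertion. The step responses
$y_l(t)=\int_0^tP_s^{[l-1]}(\lambda)\,\Delta s$ satisfy
\[
\lambda y_{k+1}(t)=P_t^{[k]}(\lambda)-y_k(t),
\]
as we see by taking the $k$th Taylor coefficient in
$P_t=1+\lambda\int_0^tP_s\,\Delta s$. By Theorem~\ref{thm:sharp}(b), $y_k$
is bounded and $P_t^{[k]}(\lambda)$ is not. So $y_{k+1}$ is unbounded,
although every shift of the input is identically $1$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{An} D. R. Anderson, \emph{Equilibrium stability for a continuous
time scale with discrete uniform gaps}, arXiv:2606.02635.

\bibitem{BP} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time
Scales: An Introduction with Applications}, Birkh\"auser, Boston, 2001.

\bibitem{Ca} L. Carleson, \emph{Selected Problems on Exceptional Sets},
Van Nostrand, Princeton, 1967.

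\bibitem{DGJM} J. M. Davis, I. A. Gravagne, B. J. Jackson, and R. J.
Marks II, \emph{Controllability, observability, realizability, and
stability of dynamic linear systems}, Electron. J. Differential Equations
2009, No. 37, 1--32.

\bibitem{DKS} T. S. Doan, A. Kalauch, and S. Siegmund, \emph{Exponential
stability of linear time-invariant systems on time scales}, Nonlinear
Dyn. Syst. Theory 9 (2009), 37--50.

\bibitem{JD} B. J. Jackson and J. M. Davis, \emph{An ergodic approach to
Laplace transforms on time scales}, J. Math. Anal. Appl. 502 (2021).

\bibitem{KN} S. Kryzhevich and A. Nazarov, \emph{Stability by linear
approximation for time scale dynamical systems}, arXiv:1512.02272.

\bibitem{PSW} C. P\"otzsche, S. Siegmund, and F. Wirth, \emph{A spectral
characterization of exponential stability for linear time-invariant
systems on time scales}, Discrete Contin. Dyn. Syst. 9 (2003),
1223--1241.

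\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane},
Cambridge University Press, Cambridge, 1995.

\end{thebibliography}

\end{document}
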